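# CLASSIFICATION WITH CONVEX SETS: EXACT ASYMPTOTICS OF RISKS AND ENTROPIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial entropy assumptions give convergence rates up to constants whose dependence on the model and the design is unknown. We determine this dependence for convex sets in $\mathbb R^d$, when the design has a continuous positive density on a convex body. One number, the largest weighted affine surface area of a convex subset, gives the leading term of

- the minimax excess risk ($d\ge4$, known design, convex Bayes set, any finite margin exponent),
- the supremum of the empirical process ($d\ge3$),
- the covering entropy, the optimal prior mass of balls and the VC entropy ($d\ge2$).

For $d\ge3$, the sets maximizing the empirical process concentrate around the maximizers of this area. We also extend to every dimension Bárány's planar asymptotics for the probability that random points are in convex position. The remaining constants depend only on $d$ and are not computed. For the empirical process in dimension three, the normalization is a universal sequence that we do not identify.

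**Contents.** 1. Setup and notations. 2. Known bounds for convex sets. 3. Minimax risk and empirical process. 4. Empirical and non empirical entropies. 5. A limit theorem for complexities. 6. Proofs.

*Key words and phrases.* Convex sets, margin assumptions, metric entropy, VC entropy, affine surface area, limit shape.

## 1. Setup and notations

Let $d\ge2$ and let $\mathcal X\subset\mathbb R^d$ be a convex body. Throughout, $\mu$ is a probability measure on $\mathcal X$ whose density $p$ is **continuous and positive on $\mathcal X$**. The data are independent copies $(X_i,Y_i)_{i\le N}$ of a pair with $X\sim\mu$ and $Y\in\{-1,1\}$. We write $\eta(x)=\mathbb E[Y\mid X=x]$ and $R(f)=\mathbb P[Y\ne f(X)]$. The empirical risk is $r(f)$, the empirical law of the $X_i$ is $\bar\mu_N$, and $\lambda$ is Lebesgue measure.

The model consists of the classifiers $f_K=2\cdot\mathbb 1_K-1$, where $K$ ranges over the set $\mathcal K$ of closed convex subsets of $\mathcal X$. With the Hausdorff distance, and with $\emptyset$ as an isolated point, $\mathcal K$ is compact.

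Audibert [1] bounds the risk of empirical risk minimizers and Gibbs classifiers through entropies, empirical entropies and the prior mass of balls. For entropies of order $u^{-q}$ with $q>1$, he obtains the rate $N^{-1/(1+q)}$ under every one-sided margin assumption. He notes that the relation between empirical and non empirical entropies is unknown in general, and that chaining leaves a wide gap in the constants. Convex sets, for which $q=(d-1)/2$, are a standard example in this theory [13]. For them we replace orders of magnitude by asymptotic equivalents.

The letter $C$ denotes constants depending only on $d$. Constants $\breve C$ may also depend on the fixed objects under discussion. We put
$$\alpha=\frac{d-1}{d+1}.$$

**1.1. Affine surface area.** By Alexandrov's theorem, the boundary of a convex body $K$ has a second order expansion at almost every point, hence a Gauss curvature $\varkappa$ (see [16]). Define
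$$\mathrm{as}(K)=\int_{\partial K}\varkappa^{1/(d+1)},\qquad \Omega(K)=\int_{\partial K}p^{\alpha}\,\varkappa^{1/(d+1)},$$
with respect to surface measure. Set $\Omega(K)=0$ if $K$ has empty interior. Let
$$\Omega(\mathcal A)=\sup_{K\in\mathcal A}\Omega(K),\qquad \Omega^*=\Omega(\mathcal K),\qquad \mathcal K^*=\{K\in\mathcal K:\Omega(K)=\Omega^*\}.$$
Clearly $\Omega^*>0$, and the affine isoperimetric inequality gives $\Omega^*<\infty$. The function $\Omega$ is upper semicontinuous. This is due to Lutwak [12] for constant $p$, and it follows from Section 6.4 in general. Hence $\mathcal K^*$ is nonempty and compact.

**1.2. Entropies.** The covering entropy $H(u)$ is the logarithm of the least number of Borel sets needed so that each $K\in\mathcal K$ satisfies $\mu(K\triangle L)\le u$ for one of them, $L$. Its Bayesian counterpart is
$$h(u)=-\log\ \sup_\pi\ \inf_{K\in\mathcal K}\pi\{L:\mu(K\triangle L)\le u\},$$
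where $\pi$ runs over finitely supported priors on Borel sets. For a finite set $S$, let $\Delta(\mathcal A,S)$ be the number of traces $K\cap S$ with $K\in\mathcal A$. The VC entropy is $\log\Delta(\mathcal K,\{X_1,\dots,X_N\})$.

**1.3. Measurability.** A *family* is a nonempty Borel subset of the space of closed convex subsets of $\mathbb R^d$, with the Fell topology. The suprema and numbers of traces below are then universally measurable.

Section 2 states the classical results that we use. Sections 3 and 4 contain the limit theorems. All of them follow from one general theorem, given in Section 5. Section 6 contains the proofs.

## 2. Known bounds for convex sets

Let $D_N=\sup_{K\in\mathcal K}|\bar\mu_N(K)-\mu(K)|$.

**Theorem 2.1.**

1. (Bronshtein; see [7].) For $u\le1$, the class $\mathcal K$ is covered by $\exp(\breve Cu^{-(d-1)/2})$ brackets of Lebesgue measure at most $u$.
2. ([7, 9].) If $d\ge4$, then $\mathbb ED_N=O(N^{-2/(d+1)})$.
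3. (Dudley [6].) Let $W$ be Gaussian white noise on a cube of $\mathbb R^3$. Then $\mathbb E\max_{K\in\mathcal A}W(K)$ is unbounded over finite families $\mathcal A$ of convex subsets of the cube.

A *cap* of $K$ is its intersection with a closed half-space. Let $K(v)$ be the union of the caps of volume at most $v$.

**Theorem 2.2.** Let $K$ be any convex body.

1. (Schütt and Werner [17].) As $v\to0$, $v^{\alpha-1}\lambda(K(v))$ tends to a dimensional constant times $\mathrm{as}(K)$.
2. (Bárány and Larman [4].) For small $v$, the set $K(v)$ is covered by at most $C\lambda(K(v))/v$ convex sets of volume at most $Cv$.

By John's theorem, a convex body of volume $Cv$ lies in an open parallelepiped of comparable volume. So for every $\rho>0$, the boundary $\partial K$ is covered by finitely many open parallelepipeds $P_j$ with
$$\sum_j\lambda(P_j)^\alpha\le C\,\mathrm{as}(K)+\rho. \tag{2.1}$$

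## 3. Minimax risk and empirical process

**3.1. Under margin assumptions.** For $0\le a<\infty$, consider the margin assumption
$$\mu(|\eta|\le t)\le t^a\qquad\text{for all }0<t<1. \tag{MA}$$
It is void for $a=0$. For $\mathcal A\subset\mathcal K$, let
$$\mathcal R_N(\mathcal A,a)=\inf_{\hat f}\ \sup\ \big\{\mathbb ER(\hat f)-R(f_K)\big\}.$$
The supremum is over $K\in\mathcal A$ and over $\eta$ satisfying (MA) and $\eta f_K\ge0$, so that $f_K$ is a Bayes classifier. The estimator may be randomized, may use $\mu$, and need not belong to the model.

**Theorem 3.1.** *Let $d\ge4$. There is $c_1\in(0,\infty)$, depending only on $d$, such that for every $0\le a<\infty$,*
$$\lim_{N\to\infty}N^{2/(d+1)}\,\mathcal R_N(\mathcal K,a)=c_1\Omega^*.$$
*Moreover, let $\mathcal B_r$ be the open Hausdorff ball of radius $r$ around any $K\in\mathcal K$. Then the lower and upper limits in $N$ of $N^{2/(d+1)}\mathcal R_N(\mathcal B_r,a)$ both tend to $c_1\Omega(K)$ as $r\to0$.*

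The proof is in Section 6.5.

*Remark 3.1.* Thus $\Omega(K)$ is the local difficulty of the problem at $K$, with no smoothness assumption on $K$. It vanishes at polytopes. A finite margin exponent changes neither the rate, as known from [1], nor the constant. Exact constants for estimating monotone and convex boundaries in the plane were studied in [10].

**3.2. Overfitting and its limit shape.**

**Theorem 3.2.** *Let $d\ge3$. There is a sequence $e_N$, depending only on $d$, such that*
$$D_N/e_N\longrightarrow\Omega^*\qquad\text{in probability.}$$
*For $d\ge4$ one can take $e_N=c_2N^{-2/(d+1)}$ with $0<c_2<\infty$. For $d=3$, $\sqrt N\,e_N\to\infty$.*

*If random sets $\hat K_N\in\mathcal K$ satisfy $|\bar\mu_N(\hat K_N)-\mu(\hat K_N)|/D_N\to1$ in probability, then their Hausdorff distance to $\mathcal K^*$ tends to zero in probability.*

*When $\eta\equiv0$, the same conclusions hold, with another such sequence, for $\frac12-\min_Kr(f_K)$ and for any empirical risk minimizer in $\mathcal K$.*

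The proof is in Section 6.6.

*Remark 3.2.* The order of $D_N$ was studied by Schmidt [15], Stute [19] and Dudley [7]. In dimension three, Talagrand [20] obtained the upper bound $N^{-1/2}(\log N)^{3/4}$. To our knowledge, neither an asymptotic equivalent nor a limit shape was known for $d\ge3$. We do not prove that $e_N\sqrt N/(\log N)^{3/4}$ converges when $d=3$.

*Remark 3.3.* For uniform designs, the affine isoperimetric inequality shows that $\Omega^*$ is largest when $\mathcal X$ is an ellipsoid, and that $\mathcal K^*=\{\mathcal X\}$ in that case. We do not claim that $\mathcal K^*$ is always a single set.

## 4. Empirical and non empirical entropies

In this section $d\ge2$. The constants $c_3,c_4,c_5$ lie in $(0,\infty)$ and depend only on $d$.

**4.1. Nets and prior distributions.** The following result turns Bronshtein's estimate into an equivalent for the covering entropy.

**Theorem 4.1.** *As $u\to0$,*
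$$H(u)\sim h(u)\sim c_3\,(\Omega^*)^{(d+1)/2}\,u^{-(d-1)/2}.$$

The proof is in Section 6.7.

**4.2. VC entropy.**

**Theorem 4.2.** *Almost surely, $N^{-\alpha}\log\Delta(\mathcal K,\{X_1,\dots,X_N\})\to c_4\Omega^*$.*

The proof is in Section 6.8.

*Remark 4.1.* By Theorems 4.1 and 4.2, the ratio of the VC entropy to $\inf_u\{H(u)+Nu\}$ converges almost surely. The limit depends on neither $\mathcal X$ nor $p$. For this model, that is an exact link of the kind sought in [1, Section 4.1].

**4.3. Application to Sylvester's problem.** Let $s_k$ be the probability that $X_1,\dots,X_k$ are in convex position, that is, are all vertices of their convex hull.

**Theorem 4.3.** *We have*
$$\lim_{k\to\infty}k^{2/(d-1)}\,s_k^{1/k}=c_5\,(\Omega^*)^{(d+1)/(d-1)}.$$
*Conditionally on convex position, the Hausdorff distance from the convex hull to $\mathcal K^*$ tends to zero in probability.*

The proof is in Section 6.9.

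*Remark 4.2.* For uniform laws in the plane this is Bárány's theorem [2], where $c_5=e^2/4$. For uniform laws in higher dimension, he showed that the sequence stays between two positive constants [3]. To our knowledge, the existence of the limit and the limit shape were open for $d\ge3$.

## 5. A limit theorem for complexities

In this section $N$ is a positive real number, and $p$ need not integrate to one. Measures $\nu$ have bounded, compactly supported densities. A family $\mathcal A$ is *free* on disjoint sets $U_1,\dots,U_m$ if, for all $K_1,\dots,K_m\in\mathcal A$, some $K\in\mathcal A$ agrees with $K_i$ on $U_i$ for every $i$.

**Definition 5.1.** A *complexity* is a function $F(\mathcal A,\nu)\ge0$ with the following properties.

- **(F1)** It is unchanged when an affine bijection is applied to both $\mathcal A$ and $\nu$.
- **(F2)** If $\nu\le\nu'$, and each member of $\mathcal A$ agrees with some member of $\mathcal B$ on a fixed set carrying $\nu$, then $F(\mathcal A,\nu)\le F(\mathcal B,\nu')$.
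- **(F3)** If disjoint Borel sets $U_1,\dots,U_m$ carry $\nu$, then $F(\mathcal A,\nu)\le\sum_iF(\mathcal A,\nu|_{U_i})$. Equality holds if $\mathcal A$ is free on them.
- **(F4)** $F(\mathcal A,\nu)\le\nu(\mathbb R^d)$. It is zero if $\mathcal A$ has one member. It is positive if $\nu(K\triangle L)>0$ for some $K,L\in\mathcal A$.
- **(F5)** For every $(\mathcal X,p)$ and all families $\mathcal A,\mathcal B\subset\mathcal K$, as $N\to\infty$,
$$F(\mathcal A\cup\mathcal B,N\mu)\le\max\{F(\mathcal A,N\mu),F(\mathcal B,N\mu)\}+o\big(F(\mathcal K,N\mu)\big).$$

**Theorem 5.1.** *For every complexity $F$ there are numbers $a_N$, independent of $(\mathcal X,p)$, such that*
$$\liminf_{N\to\infty}\frac{F(\mathcal A,N\mu)}{a_N}\ge\Omega(\mathcal A)\quad\text{for open }\mathcal A\subset\mathcal K,$$
$$\limsup_{N\to\infty}\frac{F(\mathcal A,N\mu)}{a_N}\le\Omega(\mathcal A)\quad\text{for closed }\mathcal A\subset\mathcal K.$$
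*In particular $F(\mathcal K,N\mu)\sim a_N\Omega^*$. The ratio $a_N/N^\alpha$ has a limit $\gamma_F\in(0,\infty]$.*

The proof, in Section 6.4, compares every body with one model problem. Put $n=d-1$, write points as $(x,y)\in\mathbb R^n\times\mathbb R$, and let $Q(x)=|x|^2/2$. Let $\mathcal M_\epsilon$ be the family of epigraphs of convex functions $g$ with $|g-Q|\le\epsilon$ on all of $\mathbb R^n$. We observe them in the window
$$W_\epsilon=\{(x,y):x\in(-\tfrac12,\tfrac12)^n,\ |y-Q(x)|\le\epsilon\}.$$
Let $\mathcal K_\square$ be the family of closed convex subsets of $[0,1]^d$. Define
$$\phi_\epsilon(t)=F(\mathcal M_\epsilon,t\lambda|_{W_\epsilon}),\qquad \Phi_\epsilon(t)=\sup_{s\le t}s^{-\alpha}\phi_\epsilon(s),$$
$$\psi(t)=t^{-\alpha}F(\mathcal K_\square,t\lambda|_{[0,1]^d}),\qquad \Psi(t)=\sup_{s\le t}\psi(s).$$
These quantities are finite and positive by (F4).

The next two lemmas use only (F1)–(F4). In both, $K\in\mathcal K$, $0<\theta<1/4$ and $\epsilon=\theta^2/8$.

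**Lemma 5.2.** *For every neighbourhood $\mathcal U$ of $K$, all sufficiently small $v_0>0$ and all $N$,*
$$F(\mathcal U,N\mu)\ge(1-C\theta)\,\Omega(K)\,N^\alpha\,\Phi_\epsilon(v_0N).$$

**Lemma 5.3.** *For every $v_0>0$ there is an open neighbourhood $\mathcal U$ of $K$ such that, for all $N$,*
$$F(\mathcal U,N\mu)\le N^\alpha\big[(\Omega(K)+\theta)\,\Phi_\epsilon(v_0N)+\theta\,\Psi(N)\big].$$

They are proved in Sections 6.2 and 6.3. Lemma 5.2 implies
$$\liminf_{N\to\infty}N^{-\alpha}F(\mathcal K,N\mu)>0, \tag{5.1}$$
which we may therefore use when checking (F5).

*Remark 5.1.* Obtaining a limit from additivity and scaling is the method of subadditive Euclidean functionals [18]. That locality, affine invariance and semicontinuity lead to affine surface area is the idea of Ludwig and Reitzner [11]. Reduction to paraboloids is classical in the approximation of a fixed body [8]. The step needed here is to glue arbitrary convex perturbations of a paraboloid, chosen independently, while losing almost no area. Formula (6.2) does this.

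## 6. Proofs

### 6.1. Almost parabolic caps

Let $B(r)$ be the closed centred ball of radius $r$ in $\mathbb R^n$, and let $b$ be the volume of $B(1)$. Let $K\subset\mathcal X$ be a convex body. A *chart of precision $\rho$* at $w\in\partial K$ is an affine bijection $T$ with $T(0)=w$ such that:

- the image of the cylinder $B(3)\times[-9,9]$ has diameter at most $\rho$;
- in this cylinder, $T^{-1}K$ coincides with the epigraph of a convex function $g_0$ satisfying $|g_0-Q|\le\rho$.

The *cap* of the chart is $K\cap T\{y\le1/2\}$, and its *weight* is $\omega=b\,(p(w)|\det T|)^\alpha$. For small $\rho$, convexity shows that in chart coordinates the cap lies inside the cylinder, over $B(\sqrt{1+2\rho})$.

**Lemma 6.1.** *For every $\rho>0$ there are finitely many charts of precision $\rho$ with pairwise disjoint caps, such that $|\sum_i\omega_i-\Omega(K)|\le\rho$ and the part of $\partial K$ outside the caps contributes at most $\rho$ to $\Omega(K)$.*

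*Proof.* At almost every $w$, the boundary is a graph over the tangent plane with expansion $\frac12\langle Ax,x\rangle+o(|x|^2)$, where $\det A=\varkappa(w)$. Suppose that $\varkappa(w)>0$ and that $w$ is a Lebesgue point of $p^\alpha\varkappa^{1/(d+1)}$. With $\mathbf n$ the inner normal, put
$$T_r(x,y)=w+rA^{-1/2}x+r^2y\,\mathbf n.$$
For small $r$ this is a chart of precision $\rho$, and $|\det T_r|=r^{n+2}\varkappa(w)^{-1/2}$.

Its cap meets $\partial K$ in a closed patch of diameter $O(r)$ and of area asymptotic to $br^n\varkappa(w)^{-1/2}$. The contribution of the patch to $\Omega(K)$ is therefore asymptotic to
$$b\,p(w)^\alpha r^n\varkappa(w)^{-\frac12+\frac1{n+2}}=b\,\big(p(w)|\det T_r|\big)^\alpha=\omega.$$
Keep only the radii for which the ratio of these two quantities is as close to one as required.

The patches shrink regularly to $w$. By Vitali's covering theorem, a disjoint sequence of them covers almost all of $\{\varkappa>0\}$. We take a sufficiently large finite subfamily.

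Finally, the intersection of two half-spaces, if nonempty, is connected and unbounded. If it meets $K$, it meets $\partial K$. So disjoint patches come from disjoint caps. ∎

### 6.2. Proof of Lemma 5.2

We may assume $\Omega(K)>0$. Apply Lemma 6.1 with $\rho<\theta^3/8$, so small that:

- $\sum_i\omega_i\ge(1-\theta)\Omega(K)$;
- $p\ge(1-\theta)p(w_i)$ on the $i$-th cap;
- $\mathcal U$ contains every member of $\mathcal K$ within distance $\rho$ of $K$.

*First step: gluing in one chart.* Let $s>0$ be small. Let $z$ run over the points of the lattice $(1+\theta)s\mathbb Z^n$ in $B(1-2\theta)$. There are at least $(1-C\theta)bs^{-n}$ of them. Let $I_z$ be the open cube of side $s$ centred at $z$, and let $\ell_z=Q-Q(\cdot-z)$ be the tangent affine function of $Q$ at $z$.

For each $z$, choose any convex $g_z$ with $|g_z-Q|\le\epsilon$. The convex function
$$G_z(x)=2\rho+\ell_z(x)+(1-\theta)s^2g_z\Big(\frac{x-z}{s}\Big)$$
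satisfies
$$\big|G_z(x)-[2\rho+Q(x)-\theta Q(x-z)]\big|\le\epsilon s^2\qquad\text{for all }x. \tag{6.1}$$
Define
$$G=\max_zG_z. \tag{6.2}$$
For $x\in I_z$ and $z'\ne z$ we have $Q(x-z')-Q(x-z)\ge\theta s^2/2$. Since $\theta^2/2>2\epsilon$, it follows that $G=G_z$ on $I_z$, whatever the other choices.

For small $s$, inequality (6.1) also gives:

- $G\le Q+3\rho$ everywhere;
- $G>Q+\rho\ge g_0$ on every $I_z$;
- $G\le Q+3\rho-\theta^3/2<g_0$ for $1-\theta\le|x|\le3$.

In the cylinder, replace $g_0$ by $\max(g_0,G)$. This removes only points with $|x|<1-\theta$ and $y<\frac12(1-\theta)^2+3\rho<\frac12$, and these lie in the cap. The resulting set is closed, connected and locally convex. It is therefore convex, by the Tietze–Nakajima theorem.

Do this in every chart and intersect the results. The caps are disjoint, so the modifications do not interfere. We obtain a family $\mathcal G\subset\mathcal U$, indexed by all the choices $(g_z)$.

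*Second step: counting.* The affine map
$$S_z(x,y)=\big(z+sx,\ 2\rho+\ell_z(z+sx)+(1-\theta)s^2y\big)$$
has determinant $(1-\theta)s^{n+2}$ and sends the epigraph of $g_z$ to that of $G_z$. The windows $T_iS_zW_\epsilon$ are disjoint and, by the same estimates, lie in the caps. The family $\mathcal G$ is free on these windows. On each of them it has the same traces as $T_iS_z\mathcal M_\epsilon$.

Given $v\le v_0$, choose $s=s_i$ in the $i$-th chart so that
$$(1-\theta)^2p(w_i)\,|\det T_i|\,s_i^{n+2}=v.$$
All the $s_i$ are small if $v_0$ is small. On each window, $N\mu$ dominates the image of $Nv\lambda|_{W_\epsilon}$. The number of windows is at least $(1-C\theta)v^{-\alpha}\sum_i\omega_i$. Hence (F1)–(F3) give
$$F(\mathcal U,N\mu)\ge(1-C\theta)\,\Omega(K)\,v^{-\alpha}\phi_\epsilon(Nv).$$
Take the supremum over $v\le v_0$. ∎

### 6.3. Proof of Lemma 5.3

By (F2) and (F3), $F$ is subadditive over finite covers of the space. By (F2) and (F4), a region on which all sets of the family agree contributes zero. For a parallelepiped $P$ with $\|p\|_\infty\lambda(P)\le1$, (F1) and (F2) give
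$$F(\mathcal K,N\mu|_P)\le\big(N\|p\|_\infty\lambda(P)\big)^\alpha\,\Psi(N). \tag{6.3}$$

If $K$ has empty interior, it lies in an open parallelepiped of arbitrarily small volume, and so do all nearby sets. Then (6.3) proves the lemma. Assume now that $K$ is a body, and let $\tau>0$ be small.

Choose $s>0$ so that $B(1+s)$ is covered, up to a null set, by at most $(1+\tau)bs^{-n}$ open cubes $I_z\subset B(2)$ of side $s$. Apply Lemma 6.1 with $\rho\le\epsilon s^2/2$. We also take $\rho<1/32$, and small enough for the requirements below.

*First step: the caps.* Let $L$ be close enough to $K$. In each chart, $L$ coincides in $B(5/2)\times[-8,8]$ with the epigraph of a convex function $g$ satisfying $|g-Q|\le2\rho$.

Let $\ell$ be a supporting affine function of $g$ at a point $x_0\in B(2)$, and write $\ell-Q=c-Q(\cdot-x_1)$. This function is at least $-2\rho$ at $x_0$, and at most $2\rho$ on $B(5/2)$. If $|x_1-x_0|>1/2$, moving by $1/2$ from $x_0$ towards $x_1$ would increase it by at least $1/8>4\rho$, which is impossible. Thus $x_1\in B(5/2)$, so $c\le2\rho$ and $\ell\le Q+2\rho$ on all of $\mathbb R^n$.

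The supremum of $Q-2\rho$ and of all these functions $\ell$ is therefore a convex extension of $g|_{B(2)}$. It stays within $2\rho\le\epsilon s^2$ of $Q$.

Now put $S_z(x,y)=(z+sx,\ \ell_z(z+sx)+s^2y)$. This map preserves the graph of $Q$. We have shown that, on the window $T_iS_zW_\epsilon$, the set $L$ agrees with a member of $T_iS_z\mathcal M_\epsilon$. For small $\rho$, the measure $N\mu$ on this window is dominated by the image of $Nv_i\lambda|_{W_\epsilon}$, where
$$v_i=(1+\tau)\,p(w_i)\,|\det T_i|\,s^{n+2}\le v_0.$$
Each window contributes at most $\phi_\epsilon(Nv_i)\le(Nv_i)^\alpha\Phi_\epsilon(v_0N)$. Together they contribute at most
$$(1+\tau)^2\,(\Omega(K)+\rho)\,N^\alpha\,\Phi_\epsilon(v_0N).$$
Let $V_i$ be the interior of $T_i(B(1+s)\times[-8,8])$. It contains the $i$-th cap. Outside the windows and a fixed null set, $L$ agrees with $K$ on $V_i$.

*Second step: the rest of the boundary.* Let $K'$ be the convex body obtained by cutting all the caps off $K$. Its new faces are flat, so $\mathrm{as}(K')\le\rho/\min p^\alpha$. By (2.1), $\partial K'$ is covered by open parallelepipeds $P_j$ with $\sum_j\lambda(P_j)^\alpha\le\breve C\rho$. By (6.3), they contribute at most $\breve C\rho N^\alpha\Psi(N)$.

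The open sets $V_i$ and $P_j$ cover $\partial K$. Hence they cover $K\triangle L$ for all $L$ in a neighbourhood $\mathcal U$ of $K$, which does not depend on $N$. Taking $\tau$ and then $\rho$ small enough concludes the proof. ∎

### 6.4. Proof of Theorem 5.1

Consider first the unit cube with $p=1$, and write $\Omega_\square$ for its value of $\Omega^*$. Fix a small $\theta$, put $\epsilon=\theta^2/8$, and fix any sufficiently small $v_0$.

Apply Lemma 5.2 to a body which almost maximizes $\Omega$. Apply Lemma 5.3 at every point of the compact set $\mathcal K_\square$, extract a finite cover, and use (F5). For large $N$ we obtain
$$(1-C\theta)\,\Omega_\square\,\Phi_\epsilon(v_0N)\le\psi(N)\le(\Omega_\square+\theta)\,\Phi_\epsilon(v_0N)+2\theta\,\Psi(N). \tag{6.4}$$

Suppose that $\Psi$ is bounded. Then $\Phi_\epsilon$ increases to a finite positive limit. By (6.4), $\liminf\psi>0$ and $\limsup\psi-\liminf\psi\le C\theta\sup\Psi$. Since $\theta$ is arbitrary, $\psi$ has a finite positive limit.

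Suppose that $\Psi$ is unbounded. The right side of (6.4) is nondecreasing in $N$, so it also bounds $\Psi(N)$ for large $N$. With the left inequality, this gives $\Psi(N)\le(1+C\theta)\psi(N)$. Hence $\psi\sim\Psi\to\infty$.

In both cases $\Psi=O(\psi)$. Set $a_N=N^\alpha\psi(N)/\Omega_\square$. Then (6.4) shows that, for every sufficiently small fixed $v_0$ and all large $N$,
$$\big|N^\alpha\Phi_\epsilon(v_0N)/a_N-1\big|\le\breve C\theta, \tag{6.5}$$
with $\breve C$ independent of $\theta$.

Return to a general $(\mathcal X,p)$. Lemma 5.2 and (6.5) give the lower bound for open families.

Lemma 5.3 and (6.5) give each $K$ an open neighbourhood $\mathcal U$ with
$$\limsup_NF(\mathcal U,N\mu)/a_N\le\Omega(K)+\breve C\theta.$$
Compactness and (F5) first give $F(\mathcal K,N\mu)=O(a_N)$. The errors in (F5) are therefore $o(a_N)$, and a finite cover gives the upper bound for every closed family. ∎

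Applying the lower bound to this $\mathcal U$ gives $\Omega(\mathcal U)\le\Omega(K)+\breve C\theta$. Complexities exist in every dimension (Section 6.8), so $\Omega$ is upper semicontinuous. In particular,
$$\Omega(\mathcal A)<\Omega^*\quad\text{for every closed }\mathcal A\text{ disjoint from }\mathcal K^*. \tag{6.6}$$

In the remaining proofs, $\Pi$ is a Poisson process of intensity $\nu$. Properties (F1) and (F4) follow directly from the definitions, using two fixed sets for positivity.

### 6.5. Proof of Theorem 3.1

Observe $\Pi$ with labels of regression function $\eta$. Let $F(\mathcal A,\nu)$ be the minimax value of the loss
$$\tfrac12\int(|\eta|-\eta\hat f)\,d\nu$$
over the pairs $(K,\eta)$ with $K\in\mathcal A$ and $\eta f_K\ge0$. Here $\hat f$ takes values in $[-1,1]$, which accounts for randomization. For $\nu=N\mu$, the loss is $N$ times the excess risk.

*First step: $F$ is a complexity.* For (F2), let $t=d\nu/d\nu'$. Adding independent points of intensity $\nu'-\nu$, with fair labels, turns data for $(\nu,\eta)$ into data for $(\nu',t\eta)$. The two losses coincide.

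The inequality in (F3) follows by estimating separately on each $U_i$. For the equality, note that the law with fair labels dominates all the others. The estimators form a weak-star compact convex subset of $L^\infty$, on which the risk is affine and continuous. By the minimax theorem, $F$ is the supremum of the Bayes risks of finitely supported priors. If $\mathcal A$ is free, a product of priors on the $U_i$ is admissible, and its Bayes risk is the sum of theirs.

For (F5), split $\Pi$ at random in proportions $1-\theta$ and $\theta$. Train almost minimax estimators for $\mathcal A$ and $\mathcal B$ on the first part. The second part estimates the difference of their losses with standard deviation $O(\sqrt{N/\theta})$. Choosing between them accordingly and using (F2), we get
$$F(\mathcal A\cup\mathcal B,N\mu)\le\frac{\max\{F(\mathcal A,N\mu),F(\mathcal B,N\mu)\}}{1-\theta}+\breve C\sqrt{N/\theta}.$$
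Since $\alpha>1/2$ for $d\ge4$, (5.1) gives (F5).

Empirical risk minimization, symmetrization and Theorem 2.1(2) show that $c_1=\gamma_F$ is finite. Theorem 5.1 and the upper semicontinuity of $\Omega$ now prove the Poisson version of the theorem for $a=0$. They also give the upper bounds for every $a$.

*Second step: the margin assumption.* Fix $K$ with $\Omega(K)>0$, a neighbourhood of $K$, and a small $\theta$. By (6.5), there is a fixed $t$ with $t^{-\alpha}\phi_\epsilon(t)\ge(1-\breve C\theta)c_1$. Use the construction of Section 6.2 with $v=t/N$. Its number $m$ of windows has order $N^\alpha$.

In each window, draw independently a parameter $\vartheta_z=(g_z,\eta_z)$ from a finitely supported prior with Bayes risk at least $(1-\theta)\phi_\epsilon(t)$. Let $L$ be the glued body. Let $\eta$ be the corresponding regression function for the intensity $N\mu$, as in the proof of (F2), and let $Z$ be the data. The Bayes risk is at least $(1-\breve C\theta)c_1\Omega(K)N^\alpha$. The $\vartheta_z$ remain independent given $Z$.

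By (6.1), all the bodies $L$ agree outside a deterministic set $\Sigma$ which contains the windows and satisfies
$$\mu(\Sigma)=O(\max_i s_i^2)=O(N^{\alpha-1}).$$
With $\delta=1/\log N$, define
$$\eta'=f_L\ \text{ outside }\Sigma,\qquad \eta'=(1-\delta)\eta+\delta f_L\ \text{ on }\Sigma.$$
Then $|\eta'|\ge\delta$ everywhere and $|\eta'|=1$ outside $\Sigma$. So (MA) holds for large $N$. Also $\eta'f_L\ge\eta f_L\ge0$, so the loss under $\eta'$ is at least the loss under $\eta$.

Let $Z'$ consist of an independent Poisson process of intensity $\delta N\mu|_\Sigma$, labelled by $f_L$. Data for $\eta'$ can be simulated from $(Z,Z')$. Each point of $Z'$ carries at most one bit, so conditional independence gives, for the mutual informations,
$$\sum_zI(\vartheta_z;Z'\mid Z)\le I\big((\vartheta_z)_z;Z'\mid Z\big)\le\delta N\mu(\Sigma)=O(\delta m).$$
The loss in one window is at most $t$. By the Pinsker and Cauchy–Schwarz inequalities, revealing $Z'$ lowers the Bayes risk by $O(m\sqrt\delta)=o(N^\alpha)$. The lower bounds therefore hold under (MA).

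*Third step: fixed sample size.* Extra observations can be discarded. Hence, up to exponentially small errors, $\mathcal R_N$ lies between the minimax excess risks for Poisson samples of means $(1+\theta)N$ and $(1-\theta)N$. Let $\theta\to0$. ∎

### 6.6. Proof of Theorem 3.2

With independent fair signs $\sigma_x$, consider the expectations of
$$\sup_{K\in\mathcal A}\big(\Pi(K)-\nu(K)\big),\qquad \sup_{K\in\mathcal A}\big(\nu(K)-\Pi(K)\big),\qquad \sup_{K\in\mathcal A}\sum_{x\in\Pi\cap K}\sigma_x.$$
Increasing $\nu$ adds an independent centred process, so Jensen's inequality gives (F2). A supremum of a sum is at most the sum of the suprema, with equality for free families. This is (F3).

Adding one point changes each supremum by at most one. By the Poincaré inequality for Poisson processes, its variance is at most $\nu(\mathbb R^d)$. So the error in (F5) is $O(\sqrt N)$.

For $d\ge4$ this error is negligible by (5.1). For $d=3$, restrict to a cube inside $\mathcal X$ by (F2). The central limit theorem for finite families and Theorem 2.1(3) give $F(\mathcal K,N\mu)/\sqrt N\to\infty$. Thus all three functionals are complexities. For $d\ge4$, their constants $\gamma_F$ are finite, by Theorem 2.1(2) and symmetrization.

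Under the usual coupling, passing from a Poisson sample to a sample of size $N$ changes each supremum by at most $|\Pi(\mathbb R^d)-N|=O_{\mathbb P}(\sqrt N)$. Let $a_N^+$ and $a_N^-$ be the normalizations of the first two functionals, and put $e_N=\max(a_N^+,a_N^-)/N$. Theorem 5.1 and the variance bound give $D_N/e_N\to\Omega^*$ in probability.

Let $\mathcal A$ be the closed family of sets at distance at least $r>0$ from $\mathcal K^*$. If it is nonempty, the supremum over $\mathcal A$ is likewise at most $(\Omega(\mathcal A)+o_{\mathbb P}(1))e_N$. By (6.6), $\mathbb P(\hat K_N\in\mathcal A)\to0$.

The last assertion follows in the same way from the third functional and the identity
$$Nr(f_K)=\#\{i:Y_i=1\}-\sum_iY_i\mathbb 1_K(X_i).\qquad∎$$

### 6.7. Proof of Theorem 4.1

*First step: the free energy of the best prior.* Define
$$\Gamma(\mathcal A,\nu)=-\log\ \sup_\pi\ \inf_{K\in\mathcal A}\int e^{-\nu(K\triangle L)}\,\pi(dL).$$
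This is the prior term of [1, Lemma 6.1] for noiseless labels, optimized against the worst target. Property (F2) is clear. Mixing two priors gives (F5) with error $\log2$. Pasting independent draws on the $U_i$ gives the inequality in (F3).

The family $\mathcal A$ is totally bounded for $\nu(\cdot\triangle\cdot)$. The minimax theorem therefore gives
$$e^{-\Gamma(\mathcal A,\nu)}=\inf_{\pi'}\ \sup_L\int e^{-\nu(K\triangle L)}\,\pi'(dK),$$
with $\pi'$ finitely supported in $\mathcal A$. Product choices of $\pi'$ give the equality in (F3).

Since $\Gamma(\mathcal K,N\mu)\le h(u)+Nu\le H(u)+Nu$, Theorem 2.1(1) shows that $\gamma_\Gamma<\infty$. Put $c=\gamma_\Gamma\Omega^*$ and
$$\Lambda(c,u)=\sup_{N>0}(cN^\alpha-Nu)=(1-\alpha)\,\alpha^{(d-1)/2}\,c^{(d+1)/2}\,u^{-(d-1)/2}.$$
The same inequality gives $H(u)\ge h(u)\ge(1-o(1))\Lambda(c,u)$.

*Second step: the upper bound for $h$.* We use a spatial form of the time-sharing argument of rate distortion theory; compare [14]. Mixing finitely many priors costs $O(1)$. By compactness, it is enough to treat a neighbourhood $\mathcal U$ of a fixed $K_0$.

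Fix a small $\theta$. We claim that there are a partition $U_1,\dots,U_m$ of $\mathcal X$, a neighbourhood $\mathcal U$, and numbers $0<b_i\le\theta^2$ with $\sum_ib_i\le c+\theta$, such that
$$\limsup_NN^{-\alpha}\,\Gamma(\mathcal U,N\mu|_{U_i})<b_i. \tag{6.7}$$
Indeed, the measure on $\partial K_0$ defining $\Omega(K_0)$ is finite and has no atoms. Take a fine grid whose hyperplanes are null for it. Then apply Theorem 5.1 and upper semicontinuity to continuous positive densities decreasing to $p\mathbb 1_{\overline U_i}$.

Put $N_j=\theta(1+\theta)^ju^{-1/(1-\alpha)}$ for $0\le j\le J$. Choose $J$, independent of $u$, so that $(c+\theta)N_J^{\alpha-1}\le u$. Let $\pi_{ij}$ be an almost optimal prior in (6.7) for $N=N_j$.

Fix $K\in\mathcal U$. Split the integral defining $\Gamma$ according to the integer part of $N_j\mu((K\triangle L)\cap U_i)$, and keep the largest term. We obtain a radius $d_{ij}$ whose ball around $K$, for $\mu|_{U_i}$, has $\pi_{ij}$-mass $e^{-l_{ij}}$ with
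$$l_{ij}+N_jd_{ij}\le b_iN_j^\alpha. \tag{6.8}$$
The splitting costs $O(\log N_j)$, which the strict inequality in (6.7) absorbs for small $u$.

To an assignment $i\mapsto j(i)$, associate the prior obtained by pasting independent draws from the $\pi_{i,j(i)}$. It gives mass at least $e^{-l}$ to the ball of radius $D$ around $K$, where
$$l=\sum_il_{i,j(i)},\qquad D=\sum_id_{i,j(i)}.$$
Let $\pi$ be the uniform mixture of these $(J+1)^m$ priors. It does not depend on $K$.

Start from $j(\cdot)\equiv0$. Raise the indices one at a time to $1$, then one at a time to $2$, and so on. At the end $D\le u$, by (6.8). Stop at the first assignment with $D\le u$.

If this is the initial assignment, then $l\le(c+\theta)\theta^\alpha u^{-(d-1)/2}$. Otherwise the last step lowered $D$ by at most $\theta^2N_0^{\alpha-1}\le\theta u$, so $D\ge(1-\theta)u$. The assignment takes at most two consecutive values $j$ and $j+1$. Summing (6.8) gives
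$$l\le(c+\theta)N_{j+1}^\alpha-N_jD\le\Lambda\big((1+\theta)(c+\theta),(1-\theta)u\big).$$
As $\theta$ is arbitrary, $h(u)\le(1+o(1))\Lambda(c,u)$.

*Third step: from priors to nets.* Take a $\theta u$-net $\mathcal N\subset\mathcal K$ with $\log|\mathcal N|\le\breve C(\theta u)^{-(d-1)/2}$. Draw $\lceil2e^{h(u)}(1+\log|\mathcal N|)\rceil$ sets from an almost optimal prior. With positive probability, every member of $\mathcal N$ is within $u$ of one of them. Hence
$$H((1+\theta)u)\le h(u)+O(\log(1/u)),$$
which completes the proof. ∎

### 6.8. Proof of Theorem 4.2

Consider
$$F_1(\mathcal A,\nu)=\mathbb E\log\Delta(\mathcal A,\Pi),\qquad F_2(\mathcal A,\nu)=\log\mathbb E\Delta(\mathcal A,\Pi).$$
Adding points cannot decrease the number of traces, which gives (F2). This number is submultiplicative over disjoint regions, and multiplicative for free families. Together with the independence of $\Pi$ on disjoint regions, this gives (F3).

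For $F_2$, (F5) holds with error $\log2$. For $F_1$, recall from [5] that $\log_2\Delta$ is self-bounding: deleting a point lowers it by at most one, and these decrements sum to at most $\log_2\Delta$. The Poincaré inequality and Mecke's formula then bound its variance by its mean. The error in (F5) is $O(1+\sqrt{F_1(\mathcal K,N\mu)})$, which is negligible by (5.1).

A bracket containing $k$ points of $\Pi$ in its gap allows at most $2^k$ traces. By Theorem 2.1(1),
$$F_1(\mathcal K,N\mu)\le F_2(\mathcal K,N\mu)\le\breve C\inf_{u\le1}\big(u^{-(d-1)/2}+Nu\big)=O(N^\alpha).$$
So both functionals are complexities with finite constants.

The expected VC entropy is nondecreasing in the sample size and at most $N\log2$. Comparison with Poisson samples of means $(1\pm\theta)N$ shows that it is equivalent to $\gamma_{F_1}\Omega^*N^\alpha$. By the concentration inequality of [5], a fixed relative deviation from the mean has probability exponentially small in $N^\alpha$. The Borel–Cantelli lemma concludes the proof. ∎

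### 6.9. Proof of Theorem 4.3

On a finite set, the traces of convex sets are in bijection with the subsets in convex position: send a trace to the vertex set of its convex hull. With $s_0=1$ and $c=\gamma_{F_2}\Omega^*$, Mecke's formula and Section 6.8 give
$$Z(N):=\sum_{k\ge0}\frac{s_kN^k}{k!}=e^{F_2(\mathcal K,N\mu)}=e^{(c+o(1))N^\alpha}. \tag{6.9}$$
Put $\beta=1/\alpha-1=2/(d-1)$ and $\chi(c)=e^{-1}(e\alpha c)^{1/\alpha}$.

*Upper bound.* Let $\mathcal A$ be closed. Let $s_k(\mathcal A)$ be the probability that the $k$ points are in convex position with hull in $\mathcal A$. The same bijection gives
$$s_k(\mathcal A)\,N^k/k!\le e^{F_2(\mathcal A,N\mu)}.$$
Take $c'>\gamma_{F_2}\Omega(\mathcal A)$ and choose $N$ with $\alpha c'N^\alpha=k$. Apply Theorem 5.1 and Stirling's formula, then let $c'$ decrease. This yields
$$\limsup_kk^\beta s_k(\mathcal A)^{1/k}\le\chi\big(\gamma_{F_2}\Omega(\mathcal A)\big). \tag{6.10}$$
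In particular $s_l\le(\breve Cl^{-\beta})^l$ for all $l\ge1$.

*Lower bound.* Fix a small $\theta$ and choose $N$ with $\alpha cN^\alpha=(1+\theta)k$. Let $\xi$ have the law $\mathbb P(\xi=j)=s_jN^j/(j!\,Z(N))$. By (6.9), for every real $t$,
$$N^{-\alpha}\log\mathbb Ee^{t\xi}\to c(e^{\alpha t}-1).$$
Chernoff's bound then gives $\xi/k\to1+\theta$ in probability. So for large $k$, some $j\in[k,(1+2\theta)k]$ satisfies $s_jN^j/j!\ge Z(N)/(4k)$. By Stirling's formula,
$$\log s_j\ge j\log\chi(c)-\beta j\log j-\breve C\theta k.$$

Put $l=j-k$. Subsets of a set in convex position are in convex position, so independence gives $s_j\le s_ks_l$. Moreover,
$$j\log j-k\log k-l\log l\le Ck\theta\log(1/\theta).$$
With the bound on $s_l$, we obtain
$$\log s_k\ge k\log\chi(c)-\beta k\log k-\breve Ck\theta\log(1/\theta).$$
Letting $\theta\to0$ proves $k^\beta s_k^{1/k}\to\chi(c)$, which is the stated limit.

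Finally, by (6.6) and (6.10), $s_k(\mathcal A)/s_k$ tends to zero exponentially fast for every closed $\mathcal A$ disjoint from $\mathcal K^*$. ∎
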